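# On the Limits of Local Steps for Non-Convex Non-I.I.D. Functions with a Lipschitz Hessian

Claude

*Autonomous unpublished manuscript*

## Abstract

LocalSGD is known to profit from gradient similarity $\bar\zeta$ and Hessian similarity $\delta$ when some convex combination of the workers' functions has an $\mathcal M$-Lipschitz Hessian. We determine, up to logarithms, how many rounds are needed under these assumptions to reach $\mathbb E\|\nabla f\|^2\le\varepsilon$ from an initial gap $\Delta$. Our bounds match for small $\varepsilon$, high dimension, positive noise, at least three workers, polynomially long rounds, and methods whose queries are bounded independently of the dimension. When $\delta,\mathcal M>0$ and $\delta+\sqrt{\mathcal M\bar\zeta}$ is at most the smoothness constant, they give:

1. If $f$ itself has the Lipschitz Hessian and gradient similarity is uniform, the optimum over *all* such methods is $\min\{\delta,\sqrt{\mathcal M\bar\zeta}\}^{1/2}\mathcal M^{1/4}\Delta\,\varepsilon^{-7/8}$.
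2. If only a convex combination has it, the optimum is $\delta\Delta/\varepsilon$, provided that $\delta\Delta\le\zeta^2$ for the uniform similarity constant $\zeta$.
3. In both cases, restricting the workers to *SGD without control variates*, under the best possible server, costs a factor $(1+\sqrt{\mathcal M\bar\zeta}/\delta)^{1/2}$.

## 1 Introduction

We study the setting of *On the Convergence of LocalSGD on Non-Convex Non-I.I.D. Functions* [Anonymous, 2022], called the *source* below.

| | |
|---|---|
| **Model:** | $f=\frac1n\sum_{i=1}^nf_i$, with $f_i\in C^2$, $\Vert\nabla^2f_i\Vert\le L$ and $f(0)-\inf f\le\Delta$ |
| **Oracle:** | unbiased estimates $G_i(x,\xi)$ of $\nabla f_i(x)$, with variance at most $\sigma^2$ and a fresh $\xi$ in every call |
| **$\varepsilon$-solution:** | $\mathbb E\Vert\nabla f(\hat x)\Vert^2\le\varepsilon$ |

A method runs for $R$ rounds, and each worker calls its own oracle $\tau$ times per round. Methods may be randomized. Their queries and output must have norm at most some $B$ that is independent of the dimension. No bound on $R$ below depends on $B$.[^1] We compare two types of method.

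- In a **general** method, a query may depend arbitrarily on all answers from earlier rounds and on the worker's own answers in the current round.
- In a **plain** method, the server uses all answers from earlier rounds to choose a starting point for each worker. The worker's queries $x_t$ and answers $G_t$ then obey
$$x_{t+1}=x_t-\sum_{s\le t}\eta_{t,s}G_s,\qquad \eta_{t,s}\ge0,\qquad \sum_{t,s}\eta_{t,s}\le\Gamma. \tag{1}$$
The coefficients may depend on everything the worker has seen.

Plain methods include LocalSGD and MbSGD, with arbitrary server updates, local momentum or clipping. They exclude SCAFFOLD [Karimireddy et al., 2020].

[^1]: On our hard instances the oracle answers are bounded independently of $B$ and of the dimension. Hence LocalSGD and MbSGD meet this requirement there.

### 1.1 Assumptions

**Assumption 1** (gradient similarity). We have $0<\bar\zeta\le\zeta\le\sqrt n\,\bar\zeta$, and at every point
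$$\max_i\|\nabla f_i-\nabla f\|\le\zeta,\qquad \frac1n\sum_i\|\nabla f_i-\nabla f\|^2\le\bar\zeta^2 .$$

**Assumption 2** (Hessian similarity). We have $\|\nabla^2f_i-\nabla^2f\|\le\delta\le2L$ for all $i$, and some $\hat f\in\mathbf{conv}\{f_1,\dots,f_n\}$ has an $\mathcal M$-Lipschitz Hessian.

These assumptions, taken from the source, define the class $\mathcal F_{\rm hull}$. The class $\mathcal F_{\rm avg}$ is the special case with $\hat f=f$ and $\zeta=\bar\zeta$.

### 1.2 Related Work

**LocalSGD and its variants**

- For $\tau\to\infty$, Equation (13) of the source gives LocalSGD on $\mathcal F_{\rm hull}$ the round complexity
$$\mathcal O\Big(\frac{L\Delta}{\varepsilon}+\frac{\delta\bar\zeta\Delta}{\varepsilon^{3/2}}+\frac{\mathcal M^{1/2}\bar\zeta\Delta}{\varepsilon^{5/4}}\Big). \tag{2}$$
If the hull also contains a $\rho$-weakly convex function, its Equation (16) replaces $L$ by $\rho+\delta+\sqrt{\mathcal M\bar\zeta}$. The square root enters through a stepsize restriction. See also [Luo et al., 2025].
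- Glasgow et al. [2022] and Patel et al. [2024, 2026] prove lower bounds for convex LocalSGD with prescribed server updates. Khaled et al. [2025] analyze particular server optimizers on identically distributed data.

**Algorithm-independent bounds**

- For long rounds, Patel et al. [2022] attain $\mathcal O(\delta\Delta/\varepsilon)$ rounds with drift correction. Without a Lipschitz Hessian, they prove the lower bound $\Omega(\min\{\bar\zeta^2,\delta\Delta\}/\varepsilon)$ for zero-respecting methods.
- On one machine with a Lipschitz Hessian, the optimal number of exact gradients is $L^{1/2}\mathcal M^{1/4}\Delta\varepsilon^{-7/8}$ in our normalization. The upper bound is in [Li and Lin, 2023]. The lower bound is due to Zhou [2026], and to Zhang et al. [2026] for randomized methods.

**Questions left open**

1. Is the term $\sqrt{\mathcal M\bar\zeta}$ an artifact of the stepsize restriction?
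2. How much of (2) is forced by running uncorrected SGD on the workers?
3. Does it cost anything to require the Lipschitz Hessian only somewhere in the hull?

### 1.3 Contributions

In the regime where Theorems 1 and 2 both apply, we show the following.

1. The scale $\sqrt{\mathcal M\bar\zeta}$ is intrinsic. On $\mathcal F_{\rm avg}$ with $\delta\ge\sqrt{\mathcal M\bar\zeta}$, every general method needs $\Omega(\mathcal M^{1/2}\bar\zeta^{1/4}\Delta\varepsilon^{-7/8})$ rounds. If $\sqrt{\mathcal M\bar\zeta}\le L$, plain methods need as many, up to logarithms, even for $\delta=0$.
2. A suitable server removes both of the last two terms of (2). It needs neither control variates nor weak convexity.
3. For $\delta,\mathcal M>0$, weakening the assumption from $f$ to the hull changes the optimal exponent of $1/\varepsilon$ from $7/8$ to $1$.

## 2 Theory

### 2.1 Complexity analysis

Let $\hat\delta=\delta$ on $\mathcal F_{\rm hull}$ and $\hat\delta=0$ on $\mathcal F_{\rm avg}$. Let $\bar L=L$ for plain methods and $\bar L=\delta$ for general methods. Define
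$$\ell=\min\big\{\bar L,\ \hat\delta+\sqrt{\mathcal M\bar\zeta}\big\},\qquad \mu=\min\big\{\bar L,\ \hat\delta+(\mathcal M^2\varepsilon)^{1/4}\big\}. \tag{3}$$
We assume throughout that $0<\varepsilon\le\bar\zeta^2$ and $\mu>0$. In particular, $\mu\le\ell$. Both theorems hold for each class and each type of method.

**Theorem 1** (lower bound). *Let $n\ge3$, $\tau\ge1$, $\sigma>0$ and $\hat\delta\Delta\le\zeta^2$. Put $\Lambda=1$ for general methods, and for plain methods put*
$$\Lambda=\log\big(2+n\tau(1+\ell\Gamma)(1+\bar\zeta/\sigma)\,\ell\Delta/\varepsilon\big).$$
*There is an absolute constant $c>0$ with the following property. If $\Lambda^2\varepsilon\le c\,\mu\min\{\Delta,\bar\zeta^2/\ell\}$, then every method with*
$$R\le \frac{c}{\Lambda^2}\cdot\frac{\sqrt{\ell\mu}\,\Delta}{\varepsilon}$$
*fails to return an $\varepsilon$-solution on some instance in the class, of sufficiently large dimension.*

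**Theorem 2** (upper bound). *Let $\tau$ exceed a fixed polynomial in $n$, $L/\mu$, $L\Delta/\varepsilon$, $\bar\zeta^2/\varepsilon$ and $\sigma^2/\varepsilon$. There is a method that returns an $\varepsilon$-solution on every instance in the class, in any dimension, with*
$$R=\mathcal O\Big(\Big(1+\frac{\mu\Delta}{\varepsilon}\Big)\sqrt{\frac\ell\mu}\,\log\frac{2\bar\zeta^2}{\varepsilon}\Big).$$
*In the plain case, workers only compute minibatch gradients or run constant-stepsize SGD with early stopping, and $\Gamma=\mathcal O(1/\ell)$.*

Under the hypotheses of Theorem 1 we have $\mu\Delta\ge\varepsilon$. The two bounds then agree up to logarithms, and up to a single logarithm for general methods.

**Remark 1** (communication complexity). Suppose also that $\delta+\sqrt{\mathcal M\bar\zeta}\le L$ and $0<(\mathcal M^2\varepsilon)^{1/4}\le\delta$. Up to logarithms, the optimal numbers of rounds are:

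| | $\mathcal F_{\rm hull}$ | $\mathcal F_{\rm avg}$ |
|---|---|---|
| plain | $\delta^{1/2}\big(\delta+\sqrt{\mathcal M\bar\zeta}\big)^{1/2}\Delta\,\varepsilon^{-1}$ | $\mathcal M^{1/2}\bar\zeta^{1/4}\Delta\,\varepsilon^{-7/8}$ |
| general | $\delta\Delta\,\varepsilon^{-1}$ | $\min\{\delta,\sqrt{\mathcal M\bar\zeta}\}^{1/2}\mathcal M^{1/4}\Delta\,\varepsilon^{-7/8}$ |

Thus control variates gain at most logarithms once $\delta\ge\sqrt{\mathcal M\bar\zeta}$. The upper right entry is attained without any use of Hessian similarity.

**Remark 2** (the side condition). The condition $\hat\delta\Delta\le\zeta^2$ is empty on $\mathcal F_{\rm avg}$. Bound (2) does not involve $\zeta$, so in comparing with it we may take $\zeta=\sqrt n\,\bar\zeta$. The condition then reads $n\ge\delta\Delta/\bar\zeta^2$.

**Remark 3** (stronger assumptions). On $\mathcal F_{\rm avg}$, every $f_i$ in our hard instance has an $\mathcal M$-Lipschitz Hessian. The hard $f$ is always $\mu$-weakly convex, and $f_1$ is convex when $\mu>2(\mathcal M^2\varepsilon)^{1/4}$. So if $\rho+\hat\delta>0$, Theorem 1 survives the source's weak convexity assumption for all small $\varepsilon$.

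### 2.2 Proof sketch

Complete proofs are in Appendix A.

**Lower bound.** Let $z\in\mathbb R^2$. Let $x\in\mathbb R^D$, $D=3TN$, consist of $N$ consecutive blocks of length $3T$. A *link* is a difference $x_{j+1}-x_j$ inside a block. The vectors $A_1x$ and $A_2x$ list the links with $j$ odd and even, respectively.

Let $u_j$ and $v_j$ be the sums of the first and last $T$ coordinates of block $j$, divided by $r\sqrt T$, and put $v_0=1$. Let $\phi(t)=1/(1+e^{-t})$. Fix a smooth nondecreasing $\psi$ that equals $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac12,\infty)$. For parameters $\kappa,w,g,r>0$, define
$$P_a=\kappa\sqrt{w^2+\|A_ax\|^2+\|z\|^2},\qquad S=gr\sum_{j=1}^N\Big[\int_0^{-u_j}\psi(t)\,dt-\psi(v_{j-1})\phi(u_j)\Big], \tag{4}$$
and let $F=P_1+P_2+S$.

**Lemma 3** (gradient lemma). *If $Tg\le\kappa$ and $r=T^2gw/\kappa$, then $\|\nabla F\|>g/40$ wherever $v_N<\frac12$.*

The functions $P_a$ have slope $\mathcal O(\kappa)$ however long the chain is. For $\kappa\asymp\bar\zeta$, a Lipschitz Hessian allows them curvature $\kappa/w\asymp\sqrt{\mathcal M\bar\zeta}$. Bounded slopes could create spurious stationary points, but the monotonicity of $S$ prevents this.

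Against general methods, no worker receives both $P_1$ and $P_2$. Against plain methods, workers may hold both. A linear term then drives each worker toward large $\|z\|$, where the links are too weak to pass information along.

The gated chain and random embedding follow Carmon et al. [2020]. Blocks with averaged readouts follow Zhou [2026], and the odd/even split follows Arjevani and Shamir [2015]. Hiding information behind a rare oracle event follows Arjevani et al. [2023].

**Upper bound.** Put $\omega(t)=\min\{2L,\hat\delta+\mathcal Mt\}$, and let $\lambda=C_1\ell$ for a large absolute constant $C_1$.

**Lemma 4** (proximal lemma). *Suppose $\mu<\bar L$. There is a radius $r_0\in[\sqrt\varepsilon/\mu,\ \bar\zeta/\ell]$ with $\omega(r_0)\le2\ell$ and the following property. Let $\|q-o\|\le r_0$ and $0<\theta\le\lambda r_0$. Then $\mathcal O(\log(2\lambda r_0/\theta))$ accurate rounds, as defined in Appendix A.4, produce either*

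- *a point at which $f\le f(o)-\lambda r_0^2/30$, or*
- *a point $y$ with $\|y-o\|\le21r_0$ and $\|\nabla f(y)+\lambda(y-q)\|\le\theta$.*

A weighted average of one local trajectory solves the proximal equation up to a fixed error caused by drift. The server magnifies its current residual above that error, runs the worker again, and scales the answer back. This is the classical idea of iterative refinement.

As in Catalyst [Lin et al., 2015], we accelerate the resulting proximal steps. The outer loop is an implicit version of the restarted heavy-ball method of Marumo and Takeda [2024].

## 3 Conclusion

| Work | Bound | Methods | Lipschitz Hessian | Order in $\varepsilon$ |
|---|---|---|---|---|
| Source | upper | LocalSGD | in the hull | $\varepsilon^{-3/2}$ |
| Patel et al. [2022] | both | zero-respecting | not assumed | $\varepsilon^{-1}$ |
| Zhou [2026] | lower | one machine | of $f$ | $\varepsilon^{-7/8}$ |
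| **This work** | both | plain and general | in the hull | $\varepsilon^{-1}$ |
| **This work** | both | plain and general | of $f$ | $\varepsilon^{-7/8}$ |

Table 1: Comparison up to logarithms, for fixed $\delta,\mathcal M>0$. Our rows require the hypotheses of Theorems 1 and 2. They are also tight in $\bar\zeta,\delta,\mathcal M,L$ and $\Delta$.

## A Techniques

All constants hidden in $\mathcal O(\cdot)$ are absolute.

### A.1 Basic techniques

**Lemma 5.** *(a) If a random point $X$ lies in a set of diameter $t$, then*
$$\|\mathbb E\nabla f(X)-\nabla f(\mathbb EX)\|\le\omega(t)\,\mathbb E\|X-\mathbb EX\|.$$
*(b) If $\|x'-x\|=t$, then $f(x')-f(x)$ is within $t^2\omega(t)$ of each of*
$$\Big\langle\nabla f\big(\tfrac{x+x'}2\big),\,x'-x\Big\rangle\quad\text{and}\quad\tfrac12\big\langle\nabla f(x)+\nabla f(x'),\,x'-x\big\rangle .$$

*Proof.* The function $\hat f-f$ is a convex combination of the $f_i-f$, and it vanishes on $\mathcal F_{\rm avg}$. Hence $\|\nabla^2f(x)-\nabla^2\hat f(y)\|\le\omega(\|x-y\|)$, and integration gives
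$$\|\nabla f(x)-\nabla f(y)-\nabla^2\hat f(y)(x-y)\|\le\omega(\|x-y\|)\,\|x-y\|.$$
Taking $y=\mathbb EX$ and averaging proves (a). For (b), apply (a) to the uniform distributions on the segment and on its two endpoints. ∎

### A.2 Proof of the gradient lemma

Suppose that $e:=\|\nabla F\|\le g/40$ and $v_N<\frac12$. Write $S=gr\,C(u,v)$. Then
$$\partial_{u_j}C=-\psi(-u_j)-\psi(v_{j-1})\phi'(u_j)\le0,\qquad \partial_{v_j}C=-\psi'(v_j)\phi(u_{j+1})\le0,$$
with $\partial_{v_N}C=0$.

Let $\mathbf 1_j$ be the indicator of block $j$ divided by $\sqrt T$. These vectors are orthogonal, have squared norm $3$, and lie in the kernels of $A_1$ and $A_2$. So $\langle\nabla_xF,\mathbf 1_j\rangle=g(\partial_{u_j}C+\partial_{v_j}C)$. The two summands have the same sign, and therefore
$$\|\nabla S\|^2=g^2\sum_j\big[(\partial_{u_j}C)^2+(\partial_{v_j}C)^2\big]\le\sum_j\langle\nabla_xF,\mathbf 1_j\rangle^2\le3e^2. \tag{5}$$

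Stack $A_1$ and $A_2$ into a matrix $A$. It has full row rank, and its smallest singular value is $2\sin\frac{\pi}{6T}\ge\frac2{3T}$. Put $Q_a=P_a/\kappa$ and $y=\kappa(A_1x/Q_1,\,A_2x/Q_2)$. By (5), the vector $A^\top y=\nabla_x(P_1+P_2)$ has norm at most $3e$. Hence $\|y\|\le\frac92Te$. The $z$-gradient gives $\kappa\|z\|/Q_a\le e$.

Since $Te\le\kappa/40$, both $\|A_ax\|/Q_a$ and $\|z\|/Q_a$ are below $\frac18$. It follows that $Q_a\le2w$ and $\|Ax\|\le9Tew/\kappa$.

The linear form $r(u_j-v_j)$ has norm $\sqrt2$ and vanishes on $\ker A$. Thus
$$r|u_j-v_j|\le\sqrt2\cdot\tfrac{3T}2\cdot\frac{9Tew}{\kappa}\le\frac{20re}{g}\le\frac r2 .$$

In particular $u_N<1$. Let $j$ be the first index with $u_j<1$. Then $v_{j-1}\ge\frac12$, so
$$|\partial_{u_j}C|=\psi(-u_j)+\phi'(u_j)\ge\min\{1,\phi'(1)\}>\tfrac16 .$$
This gives $\|\nabla S\|>g/6$, which contradicts (5). ∎

### A.3 Proof of Theorem 1

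**Parameters.** We fix a small absolute constant $c_1$, then a large one $C_2$, and finally a small $c$. Put $k=1$ for general methods and $k=\lceil C_2\Lambda\rceil$ for plain methods. Set
$$g=60\sqrt\varepsilon,\quad \kappa=\frac{\bar\zeta}{60},\quad w=\frac{\kappa}{c_1\ell},\quad K=\Big\lceil\sqrt{\ell/\mu}\Big\rceil,\quad T=Kk,\quad r=\frac{T^2g}{c_1\ell},\quad N=\Big\lfloor\frac{\Delta}{gr}\Big\rfloor .$$
Then $g/(c_1\mu)\le r\le4k^2g/(c_1\mu)$. The hypothesis on $\varepsilon$ gives $Tg\le\kappa$ and $N\ge1$, so Lemma 3 applies. Moreover,
$$NK\ge\frac{c_1\sqrt{\ell\mu}\,\Delta}{8k^2g^2},\qquad NK\le D\le\frac{\ell\Delta}{\varepsilon}.$$
It therefore suffices to defeat methods with $R\le NK$.

Each $P_a$ is convex and minimal at the origin. Also $S(0)\le0$ and $S\ge-grN$. Hence $F(0)-\inf F\le\Delta$.

The first three derivatives of $\sqrt{1+\|\cdot\|^2}$ have dimension-free bounds. The summands of $S$ depend on disjoint pairs $(v_{j-1},u_j)$ and have bounded derivatives of orders one to three. Rescaling gives these bounds:

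| | gradient | Hessian | Lipschitz constant of the Hessian |
|---|---|---|---|
| $P_a$ | $2\kappa$ | $\mathcal O(c_1\ell)$ | $\mathcal O(c_1^2\ell^2/\bar\zeta)$ |
| $S$ | $\mathcal O(\sqrt{c_1\mu\Delta})$ | $\mathcal O(c_1\mu)$ | $\mathcal O(c_1^2\mu^2/\sqrt\varepsilon)$ |

**The workers.** Call $P_1$ and $P_2$ *rough* if $\ell>2\sqrt{\mathcal M\bar\zeta}$, which forces $\ell\le2\hat\delta$. Call $S$ rough if $\mu>2(\mathcal M^2\varepsilon)^{1/4}$, which forces $\mu\le2\hat\delta$. A part that is not rough has an $(\mathcal M/12)$-Lipschitz Hessian. On $\mathcal F_{\rm avg}$ no part is rough.

Let
$$F_i=\alpha_{i1}P_1+\alpha_{i2}P_2+\beta_iS+\langle b_i,z\rangle,\qquad b_i=\tfrac{\bar\zeta}2\big(\cos\tfrac{2\pi i}n,\ \sin\tfrac{2\pi i}n\big).$$
A part that is not rough has weight $1$ on every worker. A rough part has weight $0$ on worker $1$ and weight $n/(n-1)$ on the others.

For general methods we override the weights of $P_1$ and $P_2$. Split $\{2,\dots,n\}$ as evenly as possible into $I_1$ and $I_2$. Set $\alpha_{ia}=n/|I_a|\le4$ for $i\in I_a$, and $\alpha_{ia}=0$ otherwise.

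In every case the $F_i$ average to $F$. For small $c_1$ they belong to the required class:

- Each $F_i$ has Hessian norm at most $\ell/2\le L$.
- $F_1$ contains no rough part, so its Hessian is $\mathcal M$-Lipschitz. On $\mathcal F_{\rm avg}$ the same holds for every $F_i$ and for $F$.
- The weights of $P_a$ vary only if $\ell\le2\delta$, and those of $S$ only if $\mu\le2\delta$. Hence $\|\nabla^2F_i-\nabla^2F\|\le\delta$.
- The $P_a$ and $b_i$ contribute at most $12\kappa+\bar\zeta/2\le\frac34\bar\zeta$ to $\|\nabla F_i-\nabla F\|$. If $S$ is rough, then $\mu\Delta\le2\zeta^2$, so $\|\nabla S\|\le\zeta/8$. Its contribution is at most $\zeta/8$ for each worker, and at most $\zeta/(8\sqrt{n-1})\le\bar\zeta/4$ in root mean square. This proves Assumption 1.

The same bounds prove Remark 3.

**The oracle.** Let $U$ be a uniformly random $d\times D$ matrix with orthonormal columns, and put $f_i(X,z)=F_i(U^\top X,z)$. We write $x=U^\top X$. Set
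$$p=\frac1{4n\tau D},\qquad \theta=\frac{\sigma}{2\ell D\sqrt{n\tau}} .$$
Let $[x]$ be $x$ with every coordinate of magnitude at most $\theta$ replaced by zero. Define
$$\tilde G_i=\big(U\nabla_xF_i([x],z),\ \nabla_zF_i([x],z)\big),\qquad G_i=\tilde G_i+\frac\xi p\big(\nabla f_i-\tilde G_i\big),\qquad \xi\sim{\rm Bernoulli}(p).$$
This oracle is unbiased, and its variance is at most $\ell^2\theta^2D/p=\sigma^2$. With probability at least $\frac34$, all $n\tau R$ calls return $\tilde G_i$.

**The cut run.** To round number $(j-1)K+h+1$, where $0\le h<K$, assign the frontier
$$m=3T(j-1)+T+hk .$$
The frontier grows by at least $k$ per round, and $m+k\le3T(j-1)+2T$. If $x$ is supported on the first $m+k$ coordinates, then $v_j,u_{j+1},v_{j+1},\dots$ all vanish. In that case $\nabla S(x)$ is supported on the first $m$ coordinates.

For plain methods put $m_i=m+k-1$. For general methods choose $m_i\in\{m,m+1\}$ so that worker $i$ lacks the link $x_{m_i+1}-x_{m_i}$.

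In the *cut run*, worker $i$ receives $\tilde G_i$ computed after also zeroing all coordinates beyond $m_i$. These answers involve only the first $m+k$ columns of $U$. For general methods they involve only the first $m_i$ columns.

**Lemma 6** (drift lemma). *Let a plain worker start a round of the cut run with $|x_j|\le2^{-k}w$ for all $j>m$. Then the coordinates beyond $m+k$ do not move, and throughout the round*
$$|x_{m+k}|\le2^{1-k}w(1+\ell\Gamma)^4 .$$

*Proof.* The first claim follows from the support of the answers. For the second, use the seminorm $|x|_*=\max_{1\le j\le k}2^j|x_{m+j}|$. Let $(x^t,z^t)$ be the local iterates, and let $q_t$ be the seminorm of the $x$-part of the answer at step $t$. Put $\nu=26\kappa$ and $Z=1+\nu\Gamma/w\le1+\ell\Gamma$.

Here $\alpha_{ia}\le2$, so coordinate $m+1$ of an answer has magnitude at most $4\kappa$. For $2\le j\le k$, coordinate $m+j$ has magnitude at most
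$$2\kappa\,\frac{|x_{m+j-1}|+2|x_{m+j}|+|x_{m+j+1}|}{\sqrt{w^2+\|z\|^2}},$$
evaluated at the cut point. Consequently
$$q_t\le\frac\nu2+\frac\nu2\cdot\frac{|x^t|_*}{w+\|z^t\|}. \tag{6}$$

Put $h_t=\sum_s\eta_{t,s}$ and $\Theta_t=\sum_{s<t}h_s$. Every answer has $z$-component at least $\bar\zeta/2-4\kappa=\nu$ in the direction of $b_i$. So $y_t=-\langle z^t,b_i\rangle/\|b_i\|$ satisfies $y_{t+1}-y_t\ge\nu h_t$. Let $t_0$ be the last index with $y_t\le0$, or $-1$ if there is none.

*Steps $t\le t_0$.* Here $\|z^t\|\ge\nu(\Theta_{t_0}-\Theta_t)$. The numbers
$$a_t=\frac{\nu}{2\big(w+\nu(\Theta_{t_0}-\Theta_t)\big)}$$
are nondecreasing. Comparison with an integral gives $\sum_{t<t_0}h_ta_t\le\frac12\log Z$.

By (1) and (6), the running maximum $W_t=\max_{s\le t}|x^s|_*$ satisfies
$$W_{t+1}\le(1+h_ta_t)W_t+\nu h_t/2 .$$
Since $W_0\le w$, we obtain $W_{t_0}\le wZ^{3/2}$. By (6), $q_t\le\nu Z^{3/2}$ for $t\le t_0$.

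*Steps $t>t_0$.* Here $\|z^t\|\ge\nu(\Theta_t-\Theta_{t_0+1})$. In $x^t-x^0$, the answers received after step $t_0$ have total weight at most $\Theta_t-\Theta_{t_0+1}$. The earlier answers have total weight at most $\Gamma$. With $q^+=\max_{t>t_0}q_t$, this gives
$$|x^t|_*\le wZ^{5/2}+(\Theta_t-\Theta_{t_0+1})\,q^+ .$$
Now (6) yields $q^+\le\nu Z^{5/2}+q^+/2$.

So $q_t\le2\nu Z^{5/2}$ at every step, and $|x^t|_*\le w+2\Gamma\nu Z^{5/2}\le2wZ^4$. ∎

**End of the proof.** We have $w/\theta=2\kappa D\sqrt{n\tau}/(c_1\sigma)$ and $D\le\ell\Delta/\varepsilon$. For large $C_2$, the bound in Lemma 6 is therefore at most $\theta$. Put $\theta_0=\min\{\theta,\,2^{-k}w,\,r/(3\sqrt T)\}$.

Condition on the method's internal randomness. In the cut run, each of the following points is a function of an initial set of columns of $U$:

- a plain worker's starting point, of the first $m$ columns;
- any query of a general worker $i$, of the first $m_i$ columns;
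- the output, of the first $D-T$ columns.

Given those columns, every later column is uniform on the unit sphere of their orthogonal complement. Its inner product with the point exceeds $\theta_0$ in magnitude with probability at most $B^2/((d-D)\theta_0^2)$. There are at most $(n\tau R+1)D$ such pairs. For large $d$, all these inner products have magnitude at most $\theta_0$ with probability at least $\frac34$.

On this event the cut only removes coordinates of magnitude at most $\theta$. This is immediate for general methods, and it follows from Lemma 6 for plain methods. By induction over the queries, the cut run coincides with the run that receives $\tilde G_i$. Its output has $v_N\le\frac13$.

Thus, with probability at least $\frac12$, the real output has $v_N<\frac12$. Lemma 3 gives $\mathbb E\|\nabla f(\hat x)\|^2\ge\frac12(g/40)^2>\varepsilon$. The expectation includes $U$, so the inequality also holds for some fixed $U$. ∎

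### A.4 Proof of the proximal lemma

Since $\mu<\bar L$, we have $\mu=\hat\delta+(\mathcal M^2\varepsilon)^{1/4}$. Together with $\varepsilon\le\bar\zeta^2$, this gives $\ell/\mu\le\bar\zeta/\sqrt\varepsilon$.

**The local field.** We choose $r_0$ and a vector field $V$ available to one worker so that
$$\omega(r_0)\le2\ell,\qquad \|V-\nabla f\|=\mathcal O(\ell r_0)\ \text{ within distance }21r_0\text{ of }o. \tag{7}$$

- For a general method with $\ell=\delta$, take $r_0=\sqrt\varepsilon/\mu$ and $V=\nabla f_1-\nabla f_1(o)+\nabla f(o)$. Then $\omega(r_0)\le\mu$, and Hessian similarity gives (7).
- In all other cases, take $r_0=\bar\zeta/\ell$ and $V=\nabla f_i$, where $i$ minimizes $\|\nabla f_i(o)-\nabla f(o)\|$. Definition (3) gives $\omega(r_0)\le2\ell$. On $\mathcal F_{\rm avg}$ the error of $V$ is at most $\bar\zeta=\ell r_0$. On $\mathcal F_{\rm hull}$ it is at most $\bar\zeta+21\delta r_0$, and $\delta\le2\ell$.

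**Accurate rounds.** Rescale space and function values so that $r_0=\lambda=1$, and put $\alpha=1/C_1$. On the ball in (7), the error of $V$ and all errors from Lemma 5 are then $\mathcal O(\alpha)$. Let $G_{\max}$ bound $\|\nabla f\|$ on this ball, and set $\vartheta=\alpha\theta/(1+L+G_{\max})$.

In a *gradient round*, every worker averages $\tau$ answers at one point. The round is *accurate* if all the averages have error at most $\vartheta$. Choosing $V$ from such estimates preserves (7).

In a *path round*, the chosen worker runs SGD on $V$ with stepsize $\eta=10/\tau$. It stops early if it reaches distance $20$ from $o$. Let $N_t$ be $\eta$ times the sum of the first $t$ noise vectors. The round is *accurate* if $\max_t\|N_t\|\le\vartheta$. We take $\tau$ large enough that $\eta(G_{\max}+1)\le\vartheta$.

In an accurate path round, interpolate the points $x_t+N_t$ linearly at the times $t\eta$. The resulting curve $x(\cdot)$ stays within $2\vartheta$ of the current iterate $x_t$ and has velocity $-V(x_t)$. Both of its one-sided derivatives therefore satisfy
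$$\|\dot x+\nabla f(x)\|=\mathcal O(\alpha). \tag{8}$$
Replacing a point of the curve by the corresponding iterate changes its position, gradient and function value by $\mathcal O(\alpha)$.

By (8), $\frac d{dt}f(x)\le-\frac12\|\dot x\|^2+\mathcal O(\alpha^2)$. So for $t\le t'\le10$, the Cauchy–Schwarz inequality gives
$$f(x(t'))\le f(x(t))-\tfrac1{20}\|x(t')-x(t)\|^2+\mathcal O(\alpha). \tag{9}$$

**Step 1: a reference point.** Run a path round from $o$. If an iterate reaches distance $1$ from $o$, then (9) gives the first alternative of the lemma.

Otherwise let $a$ be the time average of the curve. By (8) and Lemma 5(a), $\|\nabla f(a)\|\le\frac1{10}+\mathcal O(\alpha)$. Also
$$\int_0^{10}\langle-\dot x,\,x-a\rangle\,dt\ge-\tfrac12\|x(10)-a\|^2\ge-2-\mathcal O(\alpha).$$
So at some time $\langle\nabla f(x),x-a\rangle\ge-\frac15-\mathcal O(\alpha)$. At that time, Lemma 5(b) and (9) give
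$$f(a)\le f(x)+\tfrac15+\mathcal O(\alpha)\le f(o)+1 .$$

**Step 2: a coarse solution.** Run a path round from any $q'$ with $\|q'-o\|\le2$.

Suppose that it reaches distance $20$ from $o$. At the first time that $\|x-a\|=4$, the left derivative satisfies $\langle\dot x,x-a\rangle\ge0$. By (8) and Lemma 5(b),
$$f(x)\le f(a)+\tfrac15+\mathcal O(\alpha)\le f(o)+2 .$$
The curve then moves a further distance of at least $15-\mathcal O(\alpha)$. By (9), the final iterate gives the first alternative.

Otherwise let $y'$ be the average of the iterates under the density proportional to $e^{-t}$ on $[0,10]$. Integration by parts shows that the corresponding average of $-\dot x$ is
$$-(y'-q')-\frac{x(10)-q'}{e^{10}-1}+\mathcal O(\alpha).$$
By (8) and Lemma 5(a),
$$\|\nabla f(y')+y'-q'\|\le\tfrac1{10},\qquad \|y'-o\|\le21. \tag{10}$$

**Step 3: refinement.** Start with the point $y$ given by Step 2 for $q'=q$. A gradient round estimates the residual $e=\nabla f(y)+y-q$ by some $\hat e$ with error at most $\alpha\theta$. Put $s=\|\hat e\|\le\frac18$. If $s\le\theta/2$, return $y$.

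Otherwise apply Step 2 to $q'=q-\hat e/s$. Unless the first alternative occurs, (10) gives
$$\nabla f(y')+y'-q=-\hat e/s+e',\qquad\|e'\|\le\tfrac1{10}.$$
Replace $y$ by $(1-s)y+sy'$, which stays in the ball. By Lemma 5(a) for this two-point distribution, the new residual is
$$(1-s)e-\hat e+se'+\mathcal O(\alpha s)=-s\hat e+se'+\mathcal O(\alpha s).$$
Its norm is at most $s/4\le\|e\|/2$. Hence $\mathcal O(\log(2/\theta))$ repetitions suffice. ∎

### A.5 Proof of Theorem 2

We return to the original units and first assume that all rounds are accurate. The method works in epochs. We show that an epoch started at $o$ either finds a point with $\|\nabla f\|\le\sqrt\varepsilon/2$, or finds a new starting point at which $f$ is lower by $\Omega(\varepsilon/\mu)$. There are then $\mathcal O(1+\mu\Delta/\varepsilon)$ epochs.

**The case $\mu=\bar L$.** Here $\ell=\mu$, and the argument is standard. Let $V$ be the constant field $\nabla f(o)$ for plain methods, and $\nabla f_1-\nabla f_1(o)+\nabla f(o)$ for general methods. Estimate it by minibatches to accuracy $\sqrt\varepsilon/16$. The estimate is within $\sqrt\varepsilon/8$ of $\nabla f$ up to distance $b=\sqrt\varepsilon/(16\mu)$ from $o$.

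The server (plain case) or worker $1$ (general case) takes $\lceil L/\mu\rceil$ equal steps against the estimate, of total length $b$. If an estimate has norm at most $3\sqrt\varepsilon/8$, output the current point. Otherwise smoothness shows that $f$ falls by at least $b\sqrt\varepsilon/8$. The epoch uses $\mathcal O(1)$ rounds.

**The case $\mu<\bar L$.** Put
$$K=\big\lceil\sqrt{\lambda/\mu}\,\big\rceil,\qquad b=\frac{\sqrt\varepsilon}{20\mu},\qquad s=\frac bK,\qquad\theta=\frac{\sqrt\varepsilon}{2000}.$$
Note that $\omega(4b)\le\mu$ and $2b\le r_0$.

Start from $x_0=o$ and $p_0=0$. For $k=0,\dots,K-1$, apply Lemma 4 with $q=x_k+p_k$. Its first alternative ends the epoch with a decrease of at least $\varepsilon/(30\mu)$. Otherwise it returns a point $y_k$, and we set
$$v_k=y_k-x_k,\qquad x_{k+1}=x_k+2v_k,\qquad p_{k+1}=2v_k-p_k .$$
We stop and restart from $x_{k+1}$ as soon as $\|p_{k+1}\|>s$. Before that, each $v_j=(p_j+p_{j+1})/2$ has norm at most $s$. So $\|q-o\|\le2b\le r_0$, as the lemma requires.

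The lemma gives
$$\nabla f(y_k)=-\tfrac\lambda2(p_{k+1}-p_k)+e_k,\qquad\|e_k\|\le\theta. \tag{11}$$
Since $y_k$ is the midpoint of $x_k$ and $x_{k+1}$, Lemma 5(b) yields
$$f(x_{k+1})-f(x_k)\le-\tfrac\lambda2\big(\|p_{k+1}\|^2-\|p_k\|^2\big)+2\theta\|v_k\|+4\|v_k\|^2\omega(2\|v_k\|). \tag{12}$$

Suppose that we stop at step $k$. Then $\|v_j\|\le\|p_{k+1}\|$ for all $j\le k$. For $j<k$ we have $\omega(2\|v_j\|)\le\mu$. For the last step, $\|v_k\|\le22r_0$ gives $\omega(2\|v_k\|)=\mathcal O(\ell)$. Summing (12),
$$f(x_{k+1})-f(o)\le-\|p_{k+1}\|^2\Big(\frac\lambda2-\frac{2K\theta}s-4K\mu-\mathcal O(\ell)\Big).$$
Here $2K\theta/s\le0.08\lambda$ and $K\mu\le2\lambda/\sqrt{C_1}$. For large $C_1$, the decrease is at least $\lambda s^2/4\ge\varepsilon/(6400\mu)$.

Suppose instead that we never stop. All $y_k$ lie within $2b$ of $o$. Output their average $\bar y$. Summing (11) and applying Lemma 5(a),
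$$\|\nabla f(\bar y)\|\le\theta+\frac{\lambda s}{2K}+4b\,\omega(4b)\le\theta+\tfrac92\mu b\le\tfrac12\sqrt\varepsilon .$$

Since $\lambda r_0\le C_1\bar\zeta$, an epoch takes $\mathcal O(\sqrt{\ell/\mu}\,\log(2\bar\zeta^2/\varepsilon))$ rounds. This gives the stated bound on $R$.

**Inaccurate rounds.** In an accurate execution, all points lie within a radius $\varrho=\mathcal O\big((1+\mu\Delta/\varepsilon)\bar\zeta/\ell\big)$ of the origin. In that ball,
$$\|\nabla f\|\le G_{\max}:=\sqrt{2L\Delta}+L\varrho .$$
If the method would leave the ball or exceed its round budget, it stops and outputs the origin.

In the units of Appendix A.4, Chebyshev's inequality bounds the failure probability of a gradient round by $n\sigma^2/(\tau\vartheta^2)$. Doob's inequality bounds that of a path round by $100\sigma^2/(\tau\vartheta^2)$. Chebyshev's inequality also covers the $\lceil L/\mu\rceil$ minibatches per epoch in the first case.

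The quantities $\sigma$, $1/\vartheta$ and $R$ are bounded by polynomials in the parameters listed in Theorem 2, and so is $G_{\max}^2/\varepsilon$. A polynomial $\tau$ therefore makes the total failure probability at most $\varepsilon/(2G_{\max}^2)$. Then $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon/4+\varepsilon/2<\varepsilon$. ∎

## B Comments on server-side variants of LocalSGD and on the scope of the bounds

Appendix B of the source doubts that a separate server stepsize is useful. That variant is a plain method, so Theorem 1 limits it for every choice of server stepsizes. Theorem 2 shows that a more elaborate server does improve on (2) polynomially. Our server uses individual workers' gradients and trajectories. We do not prove that averaged endpoints alone would suffice.

The results concern communication for long rounds. We have not optimized the polynomial in Theorem 2, and we make no claim about sample complexity.

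Theorem 1 requires $\sigma>0$. Its bound is independent of $\sigma$ for general methods and depends on it logarithmically for plain methods. The linear terms $\langle b_i,z\rangle$ make the individual $f_i$ unbounded below, which the source's model permits. They can be omitted for general methods.

Our matching bounds leave two cases open: $\mathcal F_{\rm hull}$ with $\delta\Delta>\zeta^2$, and $\hat f=f$ with $\zeta$ much larger than $\bar\zeta$.
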